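# Rounding-closed formulations for the exact penalty approach to mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty algorithm of Lucidi and Rinaldi updates its penalty parameter by comparing each iterate with its rounding. We determine the compact convex relaxations on which this rule is correct. With ties rounded toward a feasible point, the algorithm solves the problem for all Lipschitz objectives if and only if the relaxation is closed under rounding. The feasible sets having such a relaxation are exactly the products of a compact convex set and a finite integer set defined by unit two-variable inequalities. Although this class is narrow, we prove that the $s$–$t$ paths of every acyclic digraph are an affine image of such a set in polynomial dimension. Knapsack equations therefore have rounding-closed reformulations of pseudo-polynomial size. We also show that some of them need a size that is at least a fixed power of the right-hand side.

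**Keywords** Mixed-integer programming · Exact penalty functions · Rounding · Extended formulations · Dynamic programming

## 1 Introduction

Integrality constraints can be removed from an optimization problem by charging a penalty for fractional values. This idea goes back to Raghavachari [15] and was extended to nonlinear problems in [3,8]. In [9], Lucidi and Rinaldi turned it into the EXP-MIP Algorithm, which approximately minimizes the penalty function over a convex relaxation and then compares the point found with its rounding. The comparison decides whether the penalty parameter or the tolerance is reduced.

The rounded point need not be feasible. This was observed in [2], where a special rounding was designed for a cardinality constraint. As Example 1 below shows, an infeasible rounding can stall the algorithm, so [9, Corollary 1] needs a further hypothesis. We are led to ask: *on which feasible sets is the algorithm correct as it stands, and how many variables does it take to bring other sets into that form?*

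In this work, we answer the first part completely for compact convex relaxations and Lipschitz objectives, with ties rounded toward a feasible point. The relaxation must be closed under rounding. This forces the integer variables to be decoupled from the continuous ones and to be constrained only by unit two-variable (UTVPI) inequalities. That such inequalities behave well under rounding is classical (see, e.g. [4]); our contribution is the converse. In [11], the UTVPI sets in the plane were identified with the integrally convex sets. In [6], they were characterized in every dimension by closure under both the median and the directed midpoint operation. In [12], feasible roundings were obtained from an inner parallel set of the relaxation, which in general does not contain all the feasible points.

Our main result concerns the second part. The solutions of a sequential dynamic program are the paths of an acyclic digraph, and the standard formulation of these paths uses flow conservation [10], which rounding does not preserve in general. For planar graphs, the face potentials of [5] give a formulation by difference constraints. For arbitrary graphs with $\nu$ vertices, recursive halving of the path, a device used in [7] for local proof systems, leads to $\nu^{O(\log\nu)}$ variables. We prove that $\nu^{O(1)}$ binary variables always suffice. Equivalently, the paths are exactly an affine image of the solutions of a 2-SAT formula of polynomial size. This is an existence result with a large exponent, and we make no claim about running times.

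Section 2 gives the convergence condition, and Sect. 3 describes the sets that satisfy it. Section 4 constructs the formulation for paths. Section 5 contains upper and lower bounds for knapsack equations.

## 2 A necessary and sufficient convergence condition

We consider the problem

$$\min_{x\in W} f(x),\qquad W=C\cap(\mathbb Z^m\times\mathbb R^{n-m}), \tag{1}$$

and write $x=(u,y)$ with $u\in\mathbb R^m$. The point $[x]_R$ is obtained by rounding each $u_i$ to a nearest integer and leaving $y$ unchanged. We call $x$ *tie-free* if no $u_i$ belongs to $\mathbb Z+\frac12$. Norms are Euclidean.

**Assumption 1** The set $C$ is compact and convex, $W\ne\emptyset$, and $f:\mathbb R^n\to\mathbb R$ is Lipschitz on bounded sets.

**Assumption 2** Ties are rounded toward the corresponding components of a fixed point $\hat x\in W$.

Up to an additive constant, the penalty terms (24) and (25) of [9], taken with integer bounds, are

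$$\varphi(x,\varepsilon)=\sum_{i=1}^m\big[g(\operatorname{dist}(u_i,\mathbb Z),\varepsilon)-g(0,\varepsilon)\big],$$

where $g(t,\varepsilon)=\log(t+\varepsilon)$ or $g(t,\varepsilon)=(t+\varepsilon)^\gamma/\varepsilon$ with $0<\gamma<1$. We put $P=f+\varphi$ and recall the algorithm of [9] in the Lipschitz case.

**EXP-MIP Algorithm**

**Data.** Positive numbers $\varepsilon^0,\delta^0,\beta$ and a factor $\sigma\in(0,1)$. The following steps are performed for $k=0,1,\dots$

**Step 1.** Find $x^k\in C$ with $P(x^k,\varepsilon^k)\le\min_C P(\cdot,\varepsilon^k)+\delta^k$, and let $z^k=[x^k]_R$.

**Step 2.** Multiply $\varepsilon^k$ by $\sigma$ and keep $\delta^k$ if $x^k\notin W$ and

$$P(x^k,\varepsilon^k)-P(z^k,\varepsilon^k)\le\beta\varepsilon^k\|x^k-z^k\|. \tag{2}$$

Otherwise multiply $\delta^k$ by $\sigma$ and keep $\varepsilon^k$.

*Example 1* Let $m=n=2$, $C=\{x\in[0,1]^2:4x_1+4x_2\le7\}$ and $f(x)=-10(x_1+x_2)$. Take the logarithmic term with $\varepsilon^0=0.1$ and $\beta=1$. The function $P(\cdot,\varepsilon^0)$ is concave on $C$, and comparing the five vertices shows that $(1,\frac34)$ minimizes it. This point rounds to $(1,1)$, so (2) reads $2.5+\log3.5\le0.025$ and fails. Hence the constant infeasible sequence $x^k=(1,\frac34)$ is a run of the algorithm.

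**Definition 1** The set $C$ is *rounding-closed* if $[x]_R\in C$ for every tie-free $x\in C$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and fix either penalty term and any data of the algorithm. The following statements are equivalent:*

(i) *$C$ is rounding-closed;*

(ii) *for every $f$ and every run, $\varepsilon^k$ is eventually constant and all accumulation points of $\{x^k\}$ are global minimizers of Problem (1);*

(iii) *for every strictly convex quadratic $f$, some run has an accumulation point in $W$.*

*Proof* (i)⇒(ii). Let $x\in C$. For small $\tau>0$, the point $(1-\tau)x+\tau\hat x$ is tie-free, and its rounding tends to $[x]_R$ as $\tau\to0$. Hence $[x]_R\in W$ for all $x\in C$.

We can now argue along the lines of [9]. By concavity of $g(\cdot,\varepsilon)$,

$$\varphi(x,\varepsilon)\ge\kappa(\varepsilon)\|x-[x]_R\|,\qquad \kappa(\varepsilon)=2\big[g(\tfrac12,\varepsilon)-g(0,\varepsilon)\big],$$

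and $\kappa(\varepsilon)\to\infty$ as $\varepsilon\to0$. Let $L$ be a Lipschitz constant of $f$ on $C$. No point of $C\setminus W$ satisfies (2) once $\kappa(\varepsilon^k)-L>\beta\varepsilon^k$. Thus $\varepsilon^k$ is eventually equal to some $\bar\varepsilon$, and $\delta^k\to0$. For large $k$, either $x^k\in W$ or

$$\beta\bar\varepsilon\|x^k-z^k\|<P(x^k,\bar\varepsilon)-P(z^k,\bar\varepsilon)\le\delta^k.$$

Every accumulation point therefore lies in $W$ and minimizes $P(\cdot,\bar\varepsilon)$ on $C$. Since $P=f$ on $W$, it solves (1).

(ii)⇒(iii). This follows from compactness.

(iii)⇒(i). Suppose that (i) fails. The tie-free points of $C$ whose rounding lies outside $C$ form a nonempty relatively open subset of $C$. We choose such a point $\bar x$ in the relative interior of $C$ and put $\bar z=[\bar x]_R$. There are a tie-free point $x^*\in C$ and a vector $a$ with

$$[x^*]_R=\bar z,\qquad a^T(x-x^*)\le0\quad\forall x\in C,\qquad a^T(\bar z-x^*)>0.$$

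Indeed, if $\bar z\notin\operatorname{aff}C$, take $x^*=\bar x$ and a suitable $a$ orthogonal to $\operatorname{aff}C$. Otherwise, let $x^*$ be the last point of $C$ on the segment from $\bar x$ to $\bar z$, and take a supporting hyperplane at $x^*$ that does not contain $\bar x$.

Let $f_0(x)=-a^T(x-x^*)+\eta\|x-x^*\|^2$, with $\eta>0$ so small that $f_0(\bar z)<0$. There are $c>0$ and a closed ball $U$ around $x^*$ on which $[x]_R\notin C$ and $f_0(x)-f_0([x]_R)\ge c$. In particular, $U\cap W=\emptyset$.

Take $f=\tau f_0$. Every $\delta^0$-minimizer $x$ of $P(\cdot,\varepsilon^0)$ on $C$ satisfies

$$\tau\eta\|x-x^*\|^2\le\varphi(x^*,\varepsilon^0)+\delta^0.$$

For large $\tau$, all these points lie in $U$, and $\tau c>\beta\varepsilon^0\sqrt n$. By induction, in every run (2) always fails, $\varepsilon^k=\varepsilon^0$ and $x^k\in U$. This contradicts (iii). □

## 3 The structure of rounding-closed problems

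A *UTVPI inequality* has the form $\pm u_i\le b$ or $\pm u_i\pm u_j\le b$, with $i\ne j$ and $b\in\mathbb Z$. A *UTVPI set* is the set of integer solutions of a system of such inequalities. We say that a finite nonempty set $S\subset\mathbb Z^m$ has property (R) if every tie-free point of $\operatorname{conv}S$ rounds to a point of $S$.

Property (R) is preserved by integer translations, signed permutations and nonempty intersections with coordinate subspaces. It is also preserved by coordinate projections, because ties in the discarded coordinates can be removed by a small move toward a point of $S$.

**Lemma 1** *A set with property (R) is a UTVPI set.*

*Proof* By (R), we have $S=\mathbb Z^m\cap\operatorname{conv}S$. This settles the case $m=1$.

For $m=2$, it suffices to show that each edge of $\operatorname{conv}S$ (or $\operatorname{conv}S$ itself, if it is a segment) has a direction in $\{0,\pm1\}^2$. Otherwise, we may assume that an edge contains the segment from $0$ to $d$, where $d_1>d_2\ge1$ are coprime integers. Choose $a=\pm(-d_2,d_1)$ with $a^Tu\le0$ on $S$. There is an integer point $z$ with $a^Tz=1$ and $0<z_1<d_1$. The point $z-\operatorname{sign}(a)/(d_1+d_2)$ lies on the segment and differs from $z$ by at most $\frac13$ in each coordinate. Hence $z\in S$, a contradiction.

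For $m\ge3$ we use induction. Suppose that an integer point, which we take to be $0$, satisfies all UTVPI inequalities valid for $S$ but is not in $S$. The induction hypothesis, applied to the projection along $e_i$, gives a point $t_ie_i\in S$. After sign changes, $t_i>0$ for $i=1,2,3$. Let $t$ be the least positive integer such that $te_i\in S$ for some $i\le3$.

For this $i$, any other $j\le3$, and any $a_i,a_j\in\{0,\pm1\}$, we have $a_jt\le\max\{a_it,a_jt_j\}$. So $te_j$ satisfies every UTVPI inequality that holds at $te_i$ and $t_je_j$. The planar case, applied to $S\cap\operatorname{span}(e_i,e_j)$, gives $te_j\in S$.

Thus $(t-\frac23)e_1+\frac13e_2+\frac13e_3\in\operatorname{conv}S$. This point rounds to $(t-1)e_1$, which contradicts either the choice of $t$ or $0\notin S$. □

**Theorem 2** *A nonempty set $W\subset\mathbb Z^m\times\mathbb R^{n-m}$ is the feasible set of a rounding-closed compact convex set if and only if $W=S\times Y$, where $S$ is a finite UTVPI set and $Y$ is compact and convex.*

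*Proof* Let $C$ be rounding-closed. The projection $S$ of $W$ onto $\mathbb Z^m$ has property (R), so it is a UTVPI set. The fibers $Y_u=\{y:(u,y)\in W\}$, $u\in S$, are compact and convex. Let $y$ maximize a linear function $c^Ty$ on $Y_u$, and let $(u',y')\in W$. For small $\tau>0$, rounding $(1-\tau)(u,y)+\tau(u',y')$ shows that $(1-\tau)y+\tau y'\in Y_u$. Hence $c^Ty'\le c^Ty$. All the fibers thus have the same support function, and so they coincide.

Conversely, let $Q$ be the polytope defined by a UTVPI system for $S$ that includes bounds on all the variables. Rounding a tie-free point changes each left-hand side by less than one and makes it an integer. Hence $Q\times Y$ is rounding-closed. □

We now allow a change of variables.

**Definition 2** A *rounding-closed model* of a set $V$ consists of a rounding-closed compact convex set, with feasible set $W$, and an affine map $\pi$ such that $\pi(W)=V$. Its *size* is the number of integer variables.

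Given such a model, Theorem 1 lets us minimize $f$ over $V$ by applying the EXP-MIP Algorithm to $f\circ\pi$.

**Corollary 1** *A nonempty set has a rounding-closed model if and only if it is the Minkowski sum of a finite set and a compact convex set.*

*Proof* Necessity follows from Theorem 2. For $\{v_0,\dots,v_r\}+Y$, take binary variables with $u_i+u_j\le1$ for $i\ne j$, take $y\in Y$, and put $\pi(u,y)=v_0+\sum_iu_i(v_i-v_0)+y$. □

For instance, the fixed-charge set $\{(u,y):u\in\{0,1\},\ 0\le y\le u\}$ has no model, since it is infinite and has an isolated point. Every finite set has one, and the question is its size.

## 4 A rounding-closed model for paths in acyclic graphs

Let $G$ be a simple acyclic digraph with $\nu\ge2$ vertices, each lying on a path from $s$ to $t$. We number the vertices in topological order and write $v\preceq v'$ if $v'$ can be reached from $v$. For $v\preceq v'$ we fix a path from $v$ to $v'$, choosing the single arc when it exists and the empty path when $v=v'$.

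In this section, a *point* is a pair $x=(v(x),i(x))$ consisting of a vertex and an *index* in $\{1,\dots,\nu\}$. Points are ordered componentwise. A *chain* is an increasing sequence of distinct points from $\hat s=(s,1)$ to $\hat t=(t,\nu)$. Its *links* are its pairs of consecutive points.

To a link $(p,q)$ we attach the arc incidence vector $\chi(p,q)$ of the fixed path from $v(p)$ to $v(q)$. Since $G$ is acyclic, the sum of these vectors over a chain is the incidence vector of an $s$–$t$ path. We say that the chain *represents* this path.

An *operation* consumes some consecutive links of a chain and produces a new increasing sequence of links with the same ends. A *derivation* is a sequence of operations starting from the chain $(\hat s,\hat t)$. We label links and operations by their histories:

- the initial link has a fixed label;
- the label of an operation consists of the labels of the links it consumes and the points of the links it produces;
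- the label of a produced link consists of its two points and the label of the operation.

The first lemma is an instance of the unfolding of a Petri net into an event structure [13].

**Lemma 2** *Suppose that for each $s$–$t$ path we are given a derivation of a chain representing it, and that the operations of all these derivations have $N$ distinct labels. Then the set of incidence vectors of the $s$–$t$ paths has a rounding-closed model with $N$ binary variables.*

*Proof* We introduce a variable $u_o\in[0,1]$ for each operation label $o$, with the constraints

$$\begin{aligned}u_o&\le u_{o'}&&\text{if $o$ consumes a link produced by $o'$},\\ u_o+u_{o'}&\le1&&\text{if $o\ne o'$ consume links with the same label.}\end{aligned} \tag{3}$$

These are UTVPI inequalities, so the polytope is rounding-closed. Let $\chi_o$ be the sum of $\chi$ over the links produced by $o$, minus the sum over the links it consumes. We put $\pi(u)=\chi(\hat s,\hat t)+\sum_ou_o\chi_o$.

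Given a binary solution, we execute the operations with $u_o=1$ in order of the nesting depth of their labels. When $o$ is reached, (3) ensures that the links it needs have been produced and not yet consumed. They are consecutive in the current chain, because the points of a chain are distinct. So we end with a chain, and $\pi(u)$ is the path it represents.

Conversely, induction shows that distinct links of one derivation have distinct labels, and so do distinct operations. The indicator vector of its operation labels therefore satisfies (3), and $\pi$ maps it to the corresponding path. □

*Remark 1* Inserting midpoints recursively gives $N=\nu^{O(\log\nu)}$, since a history then contains $O(\log\nu)$ points. To obtain a polynomial bound, a whole history must be describable with $O(\log\nu)$ bits. For this purpose we use temporary points that need not lie on the path. (The *subsets* of paths are easy to model by pairwise exclusion of arcs. The difficulty is to obtain whole paths only.)

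We give each vertex an integer *level* $\ell(v)\ge0$, to be chosen in Lemma 5. We call the levels *admissible* if none exceeds $\lceil\log_2\nu\rceil+1$, and we assume this for now. Let $\rho(i)$ be the exponent of $2$ in the integer $i$. For points $p\preceq q$, let $[p,q]$ be the set of vertices $v$ with $v(p)\preceq v\preceq v(q)$, and put

$$\lambda(p,q)=\max_{v\in[p,q]}\ell(v),\qquad \rho(p,q)=\max_{i(p)\le i\le i(q)}\rho(i),\qquad H(p,q)=\lambda(p,q)+\rho(p,q).$$

Then $H\le\Lambda:=2\lceil\log_2\nu\rceil+1$. The *priority* of an inner point $x$ of a chain, with neighbors $x^-$ and $x^+$, is

$$h(x)=H(x,x)+H(x^-,x^+).$$

We set $h(\hat s)=h(\hat t)=2\Lambda+1$. Our derivations will be obtained by reversing the following procedure.

**Contraction Algorithm**

**Data.** An $s$–$t$ path, written as the chain $(v_1,1),\dots,(v_\nu,\nu)$, with $t$ repeated at the end if necessary.

**Step 1.** If there is no inner point, stop. Otherwise choose an inner point of least priority $\mu$, and let the *block* $B$ consist of this point.

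**Step 2.** Let $p$ and $q$ be the points just before and just after $B$, and put $D=2H(p,q)-\mu$. If $|B|=3$, go to Step 4.

**Step 3.** If both $h(p)$ and $h(q)$ exceed $\mu+|B|D/8$, *delete* $B$ and go to Step 1. Otherwise add to $B$ one of $p,q$ whose priority does not exceed this value, and go to Step 2.

**Step 4.** *Replace* $B=(a,b,c)$ by a single point $z$. Its vertex is the lowest-numbered vertex of maximum level in $[a,c]$, and its index maximizes $\rho$ on $\{i(a),\dots,i(c)\}$. Go to Step 1.

Between two integers with the same value of $\rho$ there is one with a larger value, so the index in Step 4 is unique. The indices of the chain remain strictly increasing. The number $D$ is nonnegative and does not decrease as the block grows. Since $\mu+D/4\le2\Lambda$, the points $\hat s$ and $\hat t$ never enter a block.

A *move* is a deletion or a replacement. From now on, $B,p,q,D$ denote the values at the time of the move. Each move shortens the chain, so the algorithm ends with $(\hat s,\hat t)$.

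**Lemma 3** *In every move, the priorities of the points outside $B$ do not decrease, and*

$$\ell(v(x))\ge\lambda(p,q)-D,\qquad\rho(i(x))\ge\rho(p,q)-D\qquad\forall x\in B. \tag{4}$$

*In a replacement, $D>0$ and the new point satisfies $h(z)\ge\mu+D/2$.*

*Proof* The neighbors of a surviving point can only move away from it in the order, which gives the first claim. For $x\in B$ we have $\mu\le h(x)\le H(x,x)+H(p,q)$, so $H(p,q)-H(x,x)\le D$. This difference is the sum of the nonnegative numbers $\lambda(p,q)-\ell(v(x))$ and $\rho(p,q)-\rho(i(x))$, and (4) follows.

If $D=0$ in a replacement, then (4) gives three distinct maximizers of $\rho$ on an interval, which is impossible. Finally, $H(z,z)=H(a,c)\ge h(b)/2\ge\mu/2$, so $h(z)\ge\mu/2+H(p,q)=\mu+D/2$. □

We obtain a derivation by undoing the moves in reverse order. A deletion is undone by one operation, which inserts $B$ into the link $(p,q)$. A replacement is undone by the following operations:

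1. insert $a$ into $(p,z)$, unless $a=z$;
2. insert $c$ into $(z,q)$, unless $c=z$;
3. replace the links between $a$ and $c$ by $(a,b),(b,c)$.

Each operation produces a link of one of the chains visited by the Contraction Algorithm. It is therefore enough to count the labels of the links of these chains.

To each link present before a move we assign its *parents* among the links present after it. A link not incident to $B$ is its own parent. In a deletion, every other link has parent $(p,q)$. In a replacement, $(p,a)$ has parent $(p,z)$, the link $(c,q)$ has parent $(z,q)$, and $(a,b)$ and $(b,c)$ have both of these as parents.

Start from any link and repeatedly pass to the set of all parents, until $(\hat s,\hat t)$ is reached. The rules show that each set obtained is a single link $(l,r)$ or a pair of consecutive links $(l,w),(w,r)$. We call it a *stretch*, with *ends* $l,r$ and, in the second case, *middle* $w$. A move is *active* if its block contains a point of the current stretch.

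**Lemma 4** *For every starting link, the active moves satisfy*

$$\sum(D+1)\le M:=32(2\Lambda+1). \tag{5}$$

*Proof* Define the potential of a stretch by

$$\Phi=2h(l)+2h(r)\qquad\text{or}\qquad\Phi=h(l)+2h(w)+h(r),$$

according to whether it has one or two links. This is an integer between $0$ and $4(2\Lambda+1)$, and inactive moves do not decrease it. We show that an active move increases it by more than $D/8$, hence by at least $(D+1)/8$. This implies (5).

The total weight in $\Phi$ is always $4$, so we may replace $h$ by the excess $h-\mu$, which is nonnegative before and after the move. The points of the stretch outside $B$ remain in it, and lose neither weight nor priority. It remains to follow the weight carried by points of $B$, which is at least $1$.

*Case (1)* The move is a deletion. The points of $B$ have excess at most $(|B|-1)D/8$. Their weight passes to $p$ or $q$, whose excesses are greater than $|B|D/8$. The gain is greater than $D/8$.

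*Case (2)* The move is a replacement. In their order of entry, the points of $B$ have excesses at most $0$, $D/8$ and $D/4$, while $z$ has excess at least $D/2$. If $z$ is an end of the new stretch, it receives all their weight, and the gain is at least $D/4$. If $z$ is the middle, it contributes at least $D$, whereas $B$ contributed at most $2(D/8+D/4)=3D/4$. In both situations the gain is at least $D/4$, which exceeds $D/8$ because $D>0$. □

The *type* of an active move specifies $|B|$, the number of links of the stretch, and the position of the stretch relative to $B$. The number of types is an absolute constant.

At an active move we *record* all points of $B$ other than the middle of the stretch, with one exception. If the move is a replacement and the stretch contains neither $(a,b)$ nor $(b,c)$, we record only the one point of $B$ that belongs to the stretch. The *record* of the starting link is the list of the types and the recorded points.

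A recorded point is *left* if it is the left end of the stretch or precedes it, and *right* otherwise. Within a move, we record the points of each side from the inside outward. If a move records right points, the first of them is the old right end, and all of them precede or equal the new right end. If it records none, the right end is unchanged. The left side is symmetric. Consequently:

(A) The right points are weakly increasing in order of recording, the left points are weakly decreasing, and all left points precede all right points.

(B) Each end of a stretch is the next point to be recorded on its side, or is $\hat s$ or $\hat t$ if there is none.

For fixed levels, **the record determines the label of the starting link.** Indeed, a new middle is computed by Step 4 from recorded points and, possibly, the previous middle. So the record determines all the stretches. By the way moves are undone, the labels in each stretch are determined by the labels in the next stretch, the type, the recorded points and the middle. The exception above is harmless: the label of $(p,a)$ depends only on $a$ and the label of $(p,z)$, and similarly for $(c,q)$.

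We count the records using random geometric levels, as in skip lists [14].

**Lemma 5** *There are admissible levels for which the number of distinct records, over all paths and all starting links, is $2^{O(\Lambda)}$. The implied constant is absolute.*

*Proof* By (5), there are $2^{O(\Lambda)}$ possible sequences of types and values $D$, and at most $3M$ points are recorded.

Call an active move *lateral* if the stretch has a middle and the middle is outside $B$. Call it *main* otherwise. In a main move, the recorded points and the old middle, if any, lie between the two ends of the new stretch. In a lateral move, the recorded points lie between the middle and one end of the new stretch. In both cases these two bounding points lie between $p$ and $q$, so (4) remains true with them in place of $p,q$.

*The indices.* We recover the indices backward from the last stretch. An interval of integers on which $\rho$ has maximum $\rho^*$ contains no multiple of $2^{\rho^*+1}$. It thus contains fewer than $2^{D+1}$ integers with $\rho\ge\rho^*-D$. Given the types and the values $D$, there are therefore at most $\prod2^{3(D+1)}\le2^{3M}$ choices for all the indices.

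*Conditions on the vertices.* A *run* is a maximal sequence of lateral moves that are consecutive among the active moves. Throughout a run the middle $w$ is fixed. The run is followed by a main move whose block contains $w$, since the last stretch has no middle.

Call a recorded point *primary* if it is recorded in a main move or is the first point recorded on its side in a run. Call it *secondary* otherwise. For each recorded point $x$ we define a vertex set $A(x)$, a point $x^*$ and a number $d(x)$. We give the definitions for right points, the left ones being symmetric. Here $D$ belongs to the move that records $x$.

- If $x$ is primary, let $A(x)=[l,r]$, where $l,r$ are the ends of the stretch just after the first main move that is not earlier than the recording of $x$. Let $x^*$ be the next primary right point, or $\hat t$ if there is none. Put $d(x)=D$ if $x$ is recorded in that main move. Otherwise put $d(x)=D+D'$, where $D'$ belongs to that main move.
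- If $x$ is secondary, let $x_0$ be the first right point of its run. Let $x^*$ be the next right point, or $\hat t$ if there is none. Put $A(x)=[x_0,x^*]$ and $d(x)=D$.

Each value $D$ is used at most five times, so $\sum d(x)\le5M$. Let $k(x)$ be the maximum level on $A(x)$. Let $X(x)$ consist of the vertices of $A(x)$ numbered strictly between $v(x)$ and $v(x^*)$. Then $v(x)\in A(x)$, and

$$\ell(v(x))\ge k(x)-d(x),\qquad\ell(v)\le k(x)\quad\forall v\in X(x). \tag{6}$$

The second condition is immediate. For secondary points and for points recorded in main moves, the first follows from (4), because $A(x)\subseteq[p,q]$. For a primary point in a run with middle $w$, two applications of (4) give

$$\ell(v(x))\ge\ell(v(w))-D\ge k(x)-D'-D.$$

By (A), the sets $X(x)$ of the primary points are pairwise disjoint, and so are those of the secondary points. Hence each vertex lies in at most two of the sets $X(x)$.

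We list the primary points in reverse order of recording, followed by the secondary points in reverse order of recording. By (B), each end of a stretch just after a main move is $\hat s$, $\hat t$, or a primary point recorded later. Thus $x^*$ and the two points defining $A(x)$ either precede $x$ in this list or belong to $\{\hat s,\hat t\}$.

*Patterns.* A *pattern* consists of the types, the values $D$, the values $k(x)$, and a specification of which consecutive points have equal vertices in the monotone sequence given by (A), extended by $\hat s$ and $\hat t$.

For primary points, the values $k(x)$ are nondecreasing in order of recording and lie in $[0,\Lambda]$. For the secondary points on one side of a run with first point $x_0$, they are nondecreasing and lie in $[k(x_0)-d(x_0),k(x_0)]$, because $v(x_0)\in A(x)\subseteq A(x_0)$. There are at most $2^{j+e}$ nondecreasing integer sequences of length $j$ in an interval of length $e$. Hence, given the types and the values $D$, there are at most $2^{\Lambda+8M}$ choices of the values $k(x)$.

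It follows that the set $\mathcal P$ of all patterns that occur for some admissible levels has size $2^{O(\Lambda)}$. This set does not depend on the levels.

*The random choice.* Let the levels be independent, with $\Pr(\ell(v)\ge j)=2^{-j}$ for $j\ge0$. Fix a pattern in $\mathcal P$. Consider the assignments of vertices to its recorded points that are monotone as in (A), have the prescribed coincidences, and satisfy $v(x)\in A(x)$. These requirements do not involve the levels. Call such an assignment *valid* if (6) holds with the numbers $k(x),d(x)$ prescribed by the pattern.

Call $x$ *new* if its vertex differs from $s$, from $t$, and from the vertices of all earlier points in the list. The pattern determines which points are new, and their vertices determine the assignment. Put

$$\theta_x=\Pr(\ell(v)\le k(x))=1-2^{-k(x)-1}\ge\tfrac12.$$

For a vertex $v$, let $\omega_v$ be the product of $\theta_x^{1/2}$ over the new points $x$ with $v\in X(x)$. There are at most two factors. Hence $\omega_v\ge\frac12$, and $v$ satisfies its upper bounds in (6) with probability at most $\omega_v$. If $v=v(x)$ for a new point $x$, we use instead its lower bound in (6), which holds with probability at most $2^{d(x)-k(x)}\le2^{1+d(x)-k(x)}\omega_v$. By independence, an assignment is valid with probability at most

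$$\prod_{x\text{ new}}2^{1+d(x)-k(x)}\,\theta_x^{|X(x)|/2}. \tag{7}$$

Once the vertices preceding a new point $x$ in the list are fixed, so are $A(x)$ and $v(x^*)$. Different choices of $v(x)$ then give different values of $|X(x)|$, since $v(x)$ lies in $A(x)$ on a prescribed side of $v(x^*)$. Moreover,

$$\sum_{j\ge0}\theta_x^{j/2}\le\frac2{1-\theta_x}=2^{k(x)+2}.$$

We sum (7) over the new vertices, from the last in the list to the first. The expected number of valid assignments is at most $\prod_x2^{d(x)+3}\le2^{14M}$.

The levels are admissible with probability at least $\frac34$. By Markov's inequality, there are thus admissible levels with at most $2^{14M+1}|\mathcal P|$ valid assignments over all patterns. Every record is given by a pattern, a valid assignment and a choice of indices, which proves the lemma. □

We arrive at the main result.

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $G$ be a simple acyclic digraph with $\nu$ vertices that contains a path from $s$ to $t\ne s$. Then the set of arc incidence vectors of its $s$–$t$ paths has a rounding-closed model with at most $\nu^c$ binary variables. Apart from bounds, all its constraints have the form $u_i\le u_j$ or $u_i+u_j\le1$.*

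*Proof* Discard the vertices that lie on no $s$–$t$ path, choose the levels by Lemma 5, and apply the Contraction Algorithm to every path. The label of each operation in the resulting derivations is determined by a record. There are therefore $2^{O(\Lambda)}=\nu^{O(1)}$ labels, and Lemma 2 applies. □

*Remark 2* The origin satisfies (3), so in this model Assumption 2 is met by rounding ties down.

## 5 Knapsack equations

Theorem 3 applies to every finite set that is an affine image of the paths of a small acyclic digraph. We state the consequence for linear constraints.

**Corollary 2** *Let $k,U,\Delta$ be positive integers, and let $A\in\mathbb Z^{k\times n}$ have entries of absolute value at most $\Delta$. Every nonempty set $\{x\in\{0,\dots,U\}^n:Ax=b\}$ has a rounding-closed model of size $(2nU\Delta)^{O(k)}$. Every nonempty set $\{x\in\{0,1\}^n:a^Tx=b\}$ with positive integer data has one of size $(2nb)^{O(1)}$.*

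*Proof* Use the layered graph whose vertices are the partial sums of the left-hand side and whose arcs are the choices of $x_j$. Subdivide the arcs to make the graph simple. It has $(2nU\Delta)^{O(k)}$ vertices in the first case and $O(nb)$ in the second, and $x$ is a linear function of the incidence vector of the path. □

We finally show that a power of $b$ cannot be avoided. We say that a finite set $V$ has *distinct differences* if, for points of $V$, the relation $x-y=x'-y'\ne0$ implies $x=x'$. The next proof counts the moves needed to connect $V$, in the spirit of Markov bases [1].

**Lemma 6** *If $V$ has distinct differences, then every rounding-closed model of $V$ has size at least $|V|-1$.*

*Proof* Let the model have size $m$ and feasible set $S\times Y$. Since $V$ is finite and $Y$ is convex, $V$ is an affine image of $S$ alone. We repeatedly discard a coordinate that is constant on $S$ or is an affine function on $S$ of another single coordinate. This preserves property (R), and $V=\pi(S)$ still holds for some affine map $\pi$.

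The points of $\operatorname{conv}S$ with two tied coordinates now lie in finitely many affine subspaces of codimension two in $\operatorname{aff}S$. Given two points of $S$, choose a segment in $\operatorname{conv}S$ that avoids these subspaces and whose ends are tie-free and round to the given points. Along this segment the rounding changes by one unit vector at a time. Thus $S$ is connected by unit steps.

Hence $V$ is connected by the steps $\pm(\pi(e_i)-\pi(0))$. By distinct differences, each $i$ joins at most one pair of distinct points of $V$. Therefore $m\ge|V|-1$. □

**Theorem 4** *For every sufficiently large $n$ there are positive integers $a_1,\dots,a_n$ and $b\le2^n$ such that every rounding-closed model of $\{x\in\{0,1\}^n:a^Tx=b\}$ has size at least $2^{n/15}\ge b^{1/15}$. This holds whatever the ranges of the integer variables and the number of continuous variables.*

*Proof* Let $R=\lceil1.9^n\rceil$, choose $a$ uniformly in $\{1,\dots,R\}^n$, and put $V_b=\{x\in\{0,1\}^n:a^Tx=b\}$. Call $b$ *bad* if $V_b$ does not have distinct differences.

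There are at most $6^n$ quadruples of binary vectors with $x-y=x'-y'\ne0$ and $x\ne x'$. In each of them, $x,y,x'$ are distinct binary vectors, and so they are not collinear. They have the same value under $a$ with probability at most $R^{-2}$. The expected number of bad values $b$ is thus at most $6^n/R^2$. Also,

$$\mathbb E\sum_b|V_b|^2\le2^n+4^n/R\le2\cdot4^n/R.$$

Fix $a$ for which neither quantity exceeds three times its bound. By the Cauchy–Schwarz inequality,

$$\sum_{b\text{ bad}}|V_b|\le2^n\big(18\cdot6^n/R^3\big)^{1/2}=o(2^n),$$

because $1.9^3>6$. So, for large $n$, some $b\le nR\le2^n$ is not bad and satisfies

$$|V_b|\ge\frac{2^{n-1}}{nR+1}\ge2^{n/15}+1,$$

where we used $2/1.9>2^{1/15}$. This $b$ is positive because $|V_0|=1$, and Lemma 6 completes the proof. □
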